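# The sample complexity of learning noisy monomials over highly-correlated variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact recovery of a monomial of degree at most $k$ in $p$ standard Gaussian variables whose pairwise correlations are at most $1-\epsilon$ in absolute value. Without noise, Andoni, Dudeja, Hsu and Vodrahalli (2019) solve this problem with $\tilde O(k^2/\epsilon)$ examples, and they ask for an extension to additive noise. We show that no extension can keep the sample size polynomial. For Gaussian noise of standard deviation $\sigma\ge\epsilon$, and for $k\ge2$, $p\ge4k$, $\epsilon\le1/2$, the minimax sample complexity is
$$\sigma^2\left(\frac{1}{(k^3\epsilon)^k}+\frac{\log p}{\epsilon^2}\right)$$
up to a factor $2^{O(k)}$, and some factor exponential in $k$ is unavoidable. The first term comes from placing the features at the vertices of a regular polygon. The matching upper bound uses exhaustive least squares. It rests on a sharp, dimension-free bound on the distance between two products of separated linear forms.

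**Keywords:** attribute-efficient, monomial, additive noise, minimax lower bound, log-transform, Bombieri norm, dependent features

## 1. Introduction

Suppose a learner receives $n$ independent examples $(x,y)\in\mathbb R^p\times\mathbb R$ from the model
$$x\sim\mathcal N(0,\Phi),\qquad y=f(x)+\eta,\qquad f(x)=\prod_{j=1}^p x_j^{\beta_j},\tag{1}$$
where $\eta\sim\mathcal N(0,\sigma^2)$ is independent of $x$. The learner must output the monomial $f$, whose degree is at most $k$. The features have unit variance, and the only other assumption is that $|\Phi_{i,j}|\le1-\epsilon$ for $i\ne j$.

When $\sigma=0$, Andoni et al. (2019) take logarithms and run the Lasso. They prove that $\tilde O(k^2/\epsilon)$ examples suffice, even if $\Phi$ is singular, and they note that the analysis extends to multiplicative noise. Their first open problem, supported by simulations, is to learn efficiently under additive noise. Existing results do not say how many examples this takes:

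1. The algorithm of Andoni et al. (2014) tolerates additive noise, but requires independent features.
2. The log-transform does not turn additive noise into a small error, because $|f(x)|$ can be exponentially small in $k$ on most examples.
3. The eigenvalue bounds of Andoni et al. (2019) separate $\log|f|$ from $\log|f'|$. Under additive noise, what matters is the distance between $f$ and $f'$ themselves.

**Our contributions.** For $k\ge2$, $p\ge4k$, $\epsilon\le1/2$ and $\sigma\ge\epsilon$, we determine the minimax sample complexity up to a factor $2^{O(k)}$. In particular, the result is sharp up to constants for each fixed $k$.

We prove that every estimator needs at least $\sigma^2(k^3\epsilon)^{-k}$ examples, even if it knows $\Phi$. Hence no guarantee can depend on $1/\epsilon$ through a fixed polynomial, whatever function of $k$ and $p$ multiplies it. A second construction shows that exponentially many examples in $k$ are needed already for constant $\epsilon$ and $\sigma$.

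Most of the work goes into showing that there are no substantially harder instances. We prove that distinct monomials of degree at most $k$ satisfy
$$\|f-f'\|_{L^2}\ge\big(c\min\{1,k^{3/2}\sqrt\epsilon\}\big)^k,$$
which is optimal apart from the universal constant $c$. An elementary argument gives only $\epsilon^{k/2}$, which loses a factor of up to $k^{3k}$ in the sample size. We also show that the number of monomials very close to $f$ is bounded independently of $p$. This is why $\log p$ multiplies $\epsilon^{-2}$ and not $\epsilon^{-k}$.

Our upper bound is statistical. It certifies that the lower bounds are tight, but its estimator takes time $p^{O(k)}$ per example.

## 2. Preliminaries

This section defines the sample complexity and collects the facts about polynomials that we use.

### 2.1. Problem statement

Call a covariance matrix $\Phi$ *$\epsilon$-separated* if $\Phi_{i,i}=1$ and $|\Phi_{i,j}|\le1-\epsilon$ for all $i\ne j$. Let $\mathcal M_k$ be the set of monomials $x^\beta$ with $\beta\in(\mathbb N\cup\{0\})^p$ and $\|\beta\|_1\le k$.

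Define $n^*=n^*(k,p,\epsilon,\sigma)$ as the least $n$ for which some estimator, given $n$ examples from Eq. (1), outputs $f$ with probability at least $2/3$ for every $f\in\mathcal M_k$ and every $\epsilon$-separated $\Phi$.

### 2.2. Concepts and results on norms of polynomials

Write $x_j=\langle u_j,g\rangle$, where the $u_j$ are unit vectors and $g$ is a standard Gaussian vector. A monomial is then a product of linear forms in $g$, and we evaluate it as such at real or complex points. For a real homogeneous polynomial $P=\sum_\alpha a_\alpha g^\alpha$, define the rescaled Bombieri norm by $[P]^2:=\sum_\alpha\alpha!\,a_\alpha^2$.

**Lemma 1** *Let $P,Q$ be homogeneous, with $\deg P=k$.*

1. *$[P]$ is the $L^2$ norm of the degree-$k$ Hermite component of $P(g)$. Hence it is rotation invariant, and $[P]\le\|P\|_{L^2}$.*
2. *$[P|_W]\le[P]$ for every subspace $W$.*
3. *$|P(w)|\le[P]\,\|w\|^k/\sqrt{k!}$ for every complex vector $w$.*
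4. *$[PQ]\ge[P][Q]$.*

Part 1 holds because the top Hermite components of the $g^\alpha$ are orthogonal with squared norms $\alpha!$. Part 2 follows by rotating $W$ to a coordinate subspace, and part 3 is Cauchy–Schwarz. Part 4 is Bombieri's inequality (Beauzamy et al., 1990).

The projection of $u_j$ onto $u_i^\perp$ has length $d_{ij}:=(1-\Phi_{i,j}^2)^{1/2}$, which is at least $\sqrt\epsilon$ when $i\neq j$. If $f$ and $f'=x^{\beta'}$ have the same degree and $x_i$ divides $f$, then parts 2 and 4 give
$$[f-f']\ \ge\ \big[f'|_{u_i^\perp}\big]\ \ge\ \prod_j d_{ij}^{\beta'_j}.\tag{2}$$

### 2.3. Additional notations

The letters $c,C$ denote positive universal constants that may change between occurrences. The constants $c_0,c_1,c_2$ stay fixed. We write $\|\cdot\|$ for the Euclidean norm and $\mathrm i$ for $\sqrt{-1}$, and we extend $\langle\cdot,\cdot\rangle$ bilinearly to complex vectors. The orthonormal Hermite polynomials $H_l$ satisfy $\mathbb E[H_l(x_i)H_{l'}(x_j)]=\Phi_{i,j}^l\mathbb 1_{\{l=l'\}}$ (O'Donnell, 2014).

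## 3. Learning noisy monomials

We first describe the main hard instance and then state the bounds.

### 3.1. The polygon instance

Let $k\ge2$ and $k^2\epsilon\le1$. Put $s^2:=\epsilon/(2\sin^2\frac{\pi}{2k})$. For independent standard Gaussians $g_0,g_1,g_2$, define
$$x_j:=\sqrt{1-s^2}\,g_0-s\Big(g_1\cos\frac{\pi j}{k}+g_2\sin\frac{\pi j}{k}\Big),\qquad j=1,\dots,2k.$$
The remaining features are independent of these and of each other. The two candidate monomials use alternate vertices of this regular $2k$-gon:
$$f_{\rm odd}:=x_1x_3\cdots x_{2k-1},\qquad f_{\rm even}:=x_2x_4\cdots x_{2k}.$$

**Proposition 2** *These features are $\epsilon$-separated, and*
$$\|f_{\rm odd}-f_{\rm even}\|_{L^2}^2=8\,k!\,(s^2/2)^k\le\tfrac14(k^3\epsilon)^k.$$

**Proof** Since $\sin\frac\pi{2k}\ge\frac1k$, we have $s^2\le k^2\epsilon/2\le1/2$. For distinct $i,j\le 2k$, the correlation is $1-2s^2\sin^2\frac{\pi(i-j)}{2k}\in[0,1-\epsilon]$.

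Write $t=\sqrt{1-s^2}\,g_0$ and $s(g_1+\mathrm ig_2)=Re^{\mathrm i\psi}$, so that $x_j=t-R\cos(\psi-\pi j/k)$. With $T_k$ the Chebyshev polynomial,
$$\prod_{j=1}^k\big(t-R\cos(\psi-2\pi j/k)\big)=2^{1-k}R^k\big(T_k(t/R)-\cos k\psi\big).$$
Indeed, both sides are monic of degree $k$ in $t$, and for generic $\psi$ they have the same $k$ distinct roots. The left side is $f_{\rm even}$, and replacing $\psi$ by $\psi+\pi/k$ gives $f_{\rm odd}$. Therefore
$$f_{\rm odd}-f_{\rm even}=2^{2-k}R^k\cos k\psi .$$
The angle $\psi$ is uniform and independent of $R$, and $\mathbb ER^{2k}=(2s^2)^kk!$. This gives the equality. The inequality uses $s^2/2\le k^2\epsilon/4$, $8\cdot4^{-k}\le1/2$ and $k!\le k^k/2$. ■

### 3.2. Sample complexity bounds

Throughout this subsection, $k\ge2$, $p\ge4k$, $0<\epsilon\le1/2$ and $\sigma>0$.

**Theorem 3** *The sample complexity satisfies*
$$n^*\ \ge\ \max\left\{\frac{\sigma^2}{(k^3\epsilon)^k},\ \ \frac{\sigma^2\log p}{18\,\epsilon^2},\ \ \Big(\frac\pi2\Big)^{k/2}\frac{\sigma\log p}{18\,\epsilon}\right\}.$$
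*This holds even if the estimator knows $\Phi$ and $f$ is a product of $k$ distinct variables.*

**Proof** See Appendix A. ■

**Theorem 4** *Let $\Phi$ be $\epsilon$-separated and $f\in\mathcal M_k$. Let $\hat f$ minimize the empirical squared error over $\mathcal M_k$. Then $\hat f=f$ with probability at least $2/3$ whenever*
$$n\ \ge\ C^k\left(\frac{\sigma^2}{(k^3\epsilon)^k}+\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)\log p\right).$$

Combining the two theorems gives the rate.

**Corollary 5** *Suppose also that $\sigma\ge\epsilon$, and let $\mathcal R:=\sigma^2\big((k^3\epsilon)^{-k}+\epsilon^{-2}\log p\big)$. Then $\mathcal R/19\le n^*\le C^k\mathcal R$.*

**Remark 6** The third bound in Theorem 3, at $\sigma=1$ and $\epsilon=1/2$, shows that $C^k$ cannot be replaced by $2^{o(k)}$. The bounds also locate the point where correlation becomes the main cost. For $\sigma=1$ and $p=4k$, we have $n^*=2^{\Theta(k)}$ if and only if $\epsilon=\Omega(k^{-3})$.

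**Remark 7** Andoni et al. (2019) allow $k$ relevant variables with arbitrary exponents. Theorem 3 applies to that larger class. Theorem 4 cannot be extended to it, since that class requires $\Omega_k(\sigma^2\epsilon^{-(2k-1)})$ examples as $\epsilon\to0$ (Appendix A).

## 4. Distances between monomials

Theorem 4 rests on the following converse to Proposition 2.

**Theorem 8** *For every $k\ge1$, every $\epsilon$-separated $\Phi$, and all distinct $f,f'\in\mathcal M_k$,*
$$\|f-f'\|_{L^2}\ge\big(c\min\{1,k^{3/2}\sqrt\epsilon\}\big)^k.$$

Up to the value of $c$, the polygon attains this bound when $k^3\epsilon\le1$, and independent features attain it otherwise. We reach Theorem 4 in three steps:

1. We show that if $f-f'$ is small, then so are certain weighted moments of the exponent difference (Lemma 10).
2. We combine this with the geometry of the vectors $u_j$ to prove Theorem 8 (Proposition 11).
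3. We count the monomials near a given one (Lemma 12).

### 4.1. Properties of a shifted log-transform

The logarithm makes a monomial linear in its exponents, but it is unstable near zero. We remove the instability by shifting the input in an imaginary direction. For real $s\ne0$, let $L_s(a):=\log|a+\mathrm is|$, and let $\hat L_s(l)$ be its $l$-th Hermite coefficient. The limit $s\to0$ of the next formula is the expansion of $\log|a|$ in Andoni et al. (2019, Lemma 9).

**Lemma 9** *For even $l\ge2$,*
$$\hat L_s(l)=\frac{(-1)^{l/2-1}}{\sqrt{l!}}\int_0^\infty t^{l-1}e^{-|s|t-t^2/2}\,dt,\qquad e^{-2|s|\sqrt l-2l}\le|\hat L_s(l)|\le1.$$

**Lemma 10** *There is a universal $c_0\in(0,1)$ with the following property. Let $f=x^\beta$ and $f'=x^{\beta'}$ have degree exactly $k\ge1$. Put $v=\beta-\beta'$ and $D=f-f'$, and suppose $[D]\le c_0^k$. Let $u_0$ be a unit vector in the span of the $u_j$ occurring in $ff'$. Let $A$ be any set of indices with $|\langle u_j,u_0\rangle|\ge1/2$, and put $m=\sum_{j\in A}|v_j|$.*

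*Then for each even $l\in[2,4k]$ there are weights $\gamma_j\in[1,C^k]$ such that, for all complex vectors $w_1,\dots,w_l$,*
$$\Big|\sum_j\gamma_jv_j\prod_{s=1}^l\langle u_j,w_s\rangle\Big|\ \le\ C^kk^{-m/4}\,[D]\prod_{s=1}^l\|w_s\|.\tag{3}$$

**Proof** [Proof sketch] Choose $h$ of length $O(\sqrt k)$ at which $|f|$ and $|f'|$ are both large. They are then at least as large at $g+\mathrm ih$ for every real $g$, so $\log|f/f'|$ is controlled by $D$ there. Taking the degree-$l$ Hermite component in $g$ gives Eq. (3). Appendix B contains full proofs of both lemmas. ■

### 4.2. Monomials with no common variable

**Proposition 11** *Let $\Phi$ be $\epsilon$-separated, and let $f,f'$ have degree exactly $k\ge1$ and no common variable. Then $[f-f']\ge(c\tau)^k$, where $\tau:=\min\{1,k^{3/2}\sqrt\epsilon\}$.*

**Proof** [Proof sketch] We pass to the vectors in one spherical cap and consider three cases. If they are far from every low-dimensional affine subspace, a few hyperplanes isolate one of them, and Eq. (3) applies. If they are near such a subspace and one of them has few close neighbors, restricting to its orthogonal complement improves on Eq. (2). Otherwise they are covered by balls of small total radius, and a polynomial of low degree again isolates one of them. Appendix C gives the full proof and deduces Theorem 8. ■

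### 4.3. Counting nearby monomials

**Lemma 12** *There is a universal $c_1\in(0,1)$ such that, for $\epsilon$-separated $\Phi$, $f\in\mathcal M_k$ and $0<r\le c_1^k\epsilon$,*
$$\#\{f'\in\mathcal M_k:\|f-f'\|_{L^2}\le r\}\le(2k)^k\big(1+6r^{1/k}/\sqrt\epsilon\big)^{k^2}.$$

**Proof** [Proof sketch] Lemma 10 with $l=2$ puts every factor of $f'$ close to the span of the factors of $f$. A volume argument in that span then applies. Appendix D proves this lemma and Theorem 4. ■

## 5. Numerical values

The polygon is already hard at small degrees. The table evaluates the exact two-point lower bound, Eq. (4) in Appendix A, rounded down. It uses the noise level $\sigma=10^{-3}$ and the degrees from the simulations of Andoni et al. (2019).

| | $k=2$ | $k=4$ | $k=6$ | $k=8$ |
|---|---|---|---|---|
| $\epsilon=10^{-4}$ | $11$ | $2.7\cdot10^{6}$ | $2.8\cdot10^{10}$ | $3.9\cdot10^{13}$ |
| $\epsilon=10^{-5}$ | $1.1\cdot10^{3}$ | $2.7\cdot10^{10}$ | $2.8\cdot10^{16}$ | $3.9\cdot10^{21}$ |

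Those simulations succeed with a few hundred examples. Their covariance matrix is singular, but its pairwise correlations are at most $1/16$, so this obstruction does not arise there.

## 6. Related work

### 6.1. Learning with real-valued features

The model is due to Andoni et al. (2019), as is the idea of studying the logarithm through its Hermite expansion. They observe informally that the signal-to-noise ratio decays exponentially in $k$, and the third bound of Theorem 3 turns that observation into a lower bound for all estimators. For product distributions, Andoni et al. (2014) learn sparse polynomials under additive noise, at a cost polynomial in $p$ for each fixed degree. We know of no earlier minimax bounds for Eq. (1) that capture the dependence on $\epsilon$.

### 6.2. Moment matching

That alternate vertices of a regular $2k$-gon share their moments of order below $k$ is classical. Alpers and Tijdeman (2007) use convex $2k$-gons in this way for the two-dimensional Prouhet–Tarry–Escott problem. Moment matching also yields exponents proportional to the number of components in mixture estimation (Heinrich and Kahn, 2018; Wu and Yang, 2020). Closest in spirit is the deconvolution of equally weighted atoms by Hundrieser et al. (2025), who use the stability of polynomial roots.

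Our contribution is to realize this cancellation with separated Gaussian features, and to prove that no configuration in any dimension beats it by more than $2^{O(k)}$ when $k^3\epsilon\le1$.

### 6.3. Multivariate Vandermonde matrices

Eq. (3) bounds a multivariate Vandermonde system. Li (2024) relates the conditioning of such systems to coverings of the nodes by hyperplanes, an idea that our first case shares. Diab and Batenkov (2026) treat clustered nodes, and Friedland and Yomdin (2026) treat arbitrary nodes.

These results allow arbitrary coefficients, for which $2k$ collinear nodes at spacing $\delta$ give cancellation of order $\delta^{2k-1}$. Obtaining order $\delta^k$ requires the product structure, which we use in our second case. The covering argument in our third case is the one behind the lemma of Cartan (1928).

## 7. Summary and open problems

We determined, within a factor $2^{O(k)}$ and in the range of Corollary 5, how many noisy examples identify a monomial of correlated Gaussian variables. There are three main conclusions.

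1. The polynomial sample complexity of the noiseless problem does not survive additive noise, for any estimator.
2. Pairwise correlation becomes the main obstacle at $\epsilon\approx k^{-3}$. Below that value, regular polygons minimize the distance between monomials up to $2^{O(k)}$.
3. The dimension enters only through a term of order $\sigma^2\epsilon^{-2}\log p$, again up to $2^{O(k)}$.

Two questions remain. One is the exact base of the exponential factor. The other is whether the rate in Theorem 4 can be attained in time $\mathrm{poly}(n,p)$.

## Appendix A. Proof of Theorem 3 and Remark 7

**The second and third bounds.** Let $N=\lfloor(p-k+2)/2\rfloor$. Then $N\ge4$ and $N\ge3p/8\ge\sqrt p$. For independent standard Gaussians $g_0,\dots,g_N$, take the $2N$ features
$$\sqrt{1-\epsilon}\,g_0\pm\sqrt\epsilon\,g_j,\qquad j=1,\dots,N.$$
Let the remaining features be independent, and let $P$ be the product of $k-2$ of them. Every correlation is $0$, $1-\epsilon$ or $1-2\epsilon$, so the features are $\epsilon$-separated. The candidate monomials are
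$$f_j=P\cdot\big((1-\epsilon)g_0^2-\epsilon g_j^2\big).$$

Let the index $J$ be uniform. Given $x$, the variance of $f_J(x)$ is at most $\epsilon^2P^2N^{-1}\sum_jg_j^4$. We apply the Gaussian channel bound, then Jensen's inequality conditionally on $P$, then $\log(1+a)\le\min\{a,\sqrt a\}$:
$$I(J;y\mid x)\le\frac12\mathbb E\log\Big(1+\frac{3\epsilon^2P^2}{\sigma^2}\Big)\le\frac32\min\Big\{\frac{\epsilon^2}{\sigma^2},\ \Big(\frac2\pi\Big)^{k/2}\frac\epsilon\sigma\Big\}.$$
Here we used $\mathbb EP^2=1$ and $\mathbb E|P|=(2/\pi)^{(k-2)/2}$.

The examples are independent given $J$, and $x$ is independent of $J$. By Fano's inequality, success probability $2/3$ requires
$$n\,I(J;y\mid x)\ge\tfrac23\log N-\log2\ge\tfrac16\log N\ge\tfrac1{12}\log p.$$
Both bounds follow.

**The first bound.** If $k^2\epsilon>1$, then $(k^3\epsilon)^{-k}\le1/4$, and the second bound implies the first. Otherwise use Proposition 2, with $D=f_{\rm odd}-f_{\rm even}$.

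The two laws of the sample have KL divergence $n\|D\|_{L^2}^2/(2\sigma^2)$. Success under both forces total variation distance at least $1/3$. By Pinsker's inequality, the divergence is then at least $2/9$. Thus
$$n\ \ge\ \frac{4\sigma^2}{9\|D\|_{L^2}^2}=\frac{\sigma^2}{18\,k!}\left(\frac{4\sin^2\frac\pi{2k}}{\epsilon}\right)^k\ \ge\ \frac{\sigma^2}{(k^3\epsilon)^k}.\tag{4}$$
■

**Remark 7.** Fix $k$, and let $\theta=\arccos(1-\epsilon)$. Take $x_j=g_0\cos j\theta+g_1\sin j\theta$ for $0\le j\le2k-1$. These features are $\epsilon$-separated for small $\epsilon$. Let $f$ and $f'$ be the products of $x_j^{\binom{2k-1}{j}}$ over even and odd $j$, respectively. Each has $k$ relevant variables.

At any fixed point with $g_0>0$, $\log(f/f')$ is a finite difference of order $2k-1$ and step $\theta$ of a smooth function. Hence $f-f'=O(\theta^{2k-1})$ at that point. Finitely many such points determine a polynomial of this degree, so $\|f-f'\|_{L^2}^2=O_k(\epsilon^{2k-1})$. The first inequality of Eq. (4) gives the claim. ■

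## Appendix B. Proofs of Lemmas 9 and 10

**Proof of Lemma 9.** For a standard Gaussian $\xi$, we have
$$L_s(a)=\log|s|+\int_0^\infty e^{-|s|t}\,\frac{1-\cos at}{t}\,dt,\qquad \mathbb E\big[H_l(\xi)e^{\mathrm it\xi}\big]=\frac{(\mathrm it)^le^{-t^2/2}}{\sqrt{l!}}.$$
Fubini's theorem gives the formula. For the lower bound, restrict the integral to $[\sqrt l,2\sqrt l]$ and use $l^{l/2}\ge\sqrt{l!}$. For the upper bound, drop the factor $e^{-|s|t}$, which leaves $(l-2)!!/\sqrt{l!}\le1$. ■

**Proof of Lemma 10.** We work in the span of the $u_j$ occurring in $ff'$, which has dimension at most $2k$.

*Choice of the shift.* Draw $h\sim\mathcal N(0,I+ku_0u_0^T)$, and put $h_j=\langle u_j,h\rangle$. The standard deviation $s_j$ of $h_j$ is at least $1$, and it is at least $\sqrt k/2$ for $j\in A$. We have $\mathbb E\|h\|^2\le3k$. Also $\mathbb E\log_+(s_j/|h_j|)\le1$, because $\mathbb P(|\xi|<e^{-t})\le e^{-t}$. So we can fix $h$ with
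$$\|h\|^2+\sum_j(\beta_j+\beta_j')\log_+(s_j/|h_j|)\le5k.$$

Since $m\le2k$, this gives $|f(h)f'(h)|\ge e^{-5k}4^{-k}k^{m/2}=:\mu^2$. Hence one of $|f(h)|$ and $|f'(h)|$ is at least $\mu$. Lemma 1(3) gives $|D(h)|\le(5e)^{k/2}[D]$, which is at most $\mu/2$ if $c_0$ is small. So both values are at least $\mu/2$.

*Linearization.* For real $g$, we have $|\langle u_j,g+\mathrm ih\rangle|\ge|h_j|$. Thus $|f|$ and $|f'|$ are at least $\mu/2$ at $g+\mathrm ih$. It follows that
$$G(g):=\log\left|\frac{f(g+\mathrm ih)}{f'(g+\mathrm ih)}\right|=\sum_jv_jL_{h_j}(x_j)$$
satisfies $|G(g)|\le2|D(g+\mathrm ih)|/\mu$. By Lemma 1(3), Minkowski's inequality and $\mathbb E\|g\|^{2k}\le(4k)^k$,
$$\mathbb E|D(g+\mathrm ih)|^2\le\frac{[D]^2}{k!}\,\mathbb E\big(\|g\|^2+5k\big)^k\le(9e)^k[D]^2.$$
Therefore $\|G\|_{L^2}\le C^kk^{-m/4}[D]$.

*Taking one Hermite component.* The degree-$l$ component of $G$ is $\sum_jv_j\hat L_{h_j}(l)H_l(x_j)$. Its $L^2$ norm is at most $\|G\|_{L^2}$, and it equals the Euclidean norm of the tensor $\sum_jv_j\hat L_{h_j}(l)\,u_j^{\otimes l}$.

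Since $|h_j|\le\sqrt{5k}$ and $l\le4k$, Lemma 9 shows that the numbers $\hat L_{h_j}(l)$ have a common sign and absolute values in $[e^{-17k},1]$. Set $\gamma_j=e^{17k}|\hat L_{h_j}(l)|$. Pairing the tensor with $w_1\otimes\dots\otimes w_l$ and applying Cauchy–Schwarz gives Eq. (3). ■

## Appendix C. Proofs of Proposition 11 and Theorem 8

Let $D$ and $v$ be as in Lemma 10, and put $\delta=\min\{\sqrt\epsilon,k^{-3/2}\}$, so that $\tau=k^{3/2}\delta$. By Eq. (2), $[D]\ge\delta^k$, which proves the proposition for bounded $k$. We may therefore assume that $k$ exceeds a large universal constant. We may also assume $[D]\le c_0^k$, since otherwise there is nothing to prove.

Below, indices of features range over the support of $v$. Note that $\sum_j|v_j|=2k$.

### C.1. Reduction to one cap

Let $u_0$ be one of the vectors $u_j$. Replacing any $u_j$ by $-u_j$ changes neither the left side of Eq. (3) nor the norms of the restricted products in Eq. (2). So we may assume $\rho_j:=\langle u_j,u_0\rangle=\cos\theta_j$ with $\theta_j\in[0,\pi/2]$.

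For every $\theta$, the average of $\log|\sin(\theta-r)|$ over $r\in(0,\pi/4)$ is at least $\frac4\pi\int_0^\pi\log\sin t\,dt=-4\log2$. We can therefore fix $r\in(0,\pi/4)$ with
$$\prod_j|\sin(\theta_j-r)|^{|v_j|}\ge2^{-8k}.\tag{5}$$
Put $A=\{j:\theta_j<r\}$, $B=\{j:\theta_j>r\}$ and $m=\sum_{j\in A}|v_j|$. The sets $A$ and $B$ partition the support of $v$, and $A$ is nonempty.

For $j\in B$, the unit vector $n_j=(u_0-\rho_ju_j)/\sin\theta_j$ is orthogonal to $u_j$ and makes angle $\pi/2-\theta_j$ with $u_0$. By the triangle inequality for angles,
$$d_{ij}\ge\langle u_i,n_j\rangle\ge\sin(\theta_j-r)\qquad(i\in A,\ j\in B).\tag{6}$$

For $j\in A$, write $u_j=\rho_j(u_0+a_j)$ with $a_j\in u_0^\perp$. Then $\rho_j\ge1/\sqrt2$ and $\|a_j\|\le1$. For $i\ne j$,
$$\|a_i-a_j\|\ge\operatorname{dist}(u_0+a_i,\mathbb Ru_j)\ge d_{ij}\ge\delta.$$

Call a polynomial on $u_0^\perp$ a *test* if it is a product of at most $2k$ factors $b+\langle w,a\rangle$, where $b\in\mathbb C$, $|b|\le2$, $w\in u_0^\perp$ and $\|w\|\le1$.

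Given a test $q$, apply Eq. (3) with $l=4k$ to the following vectors: $n_i$ for each $i\in B$, the vector $bu_0+w$ for each factor of $q$, and enough copies of $u_0$ to make $4k$ in total. The terms indexed by $B$ vanish. For $j\in A$, we have $\langle u_j,bu_0+w\rangle=\rho_j(b+\langle w,a_j\rangle)$. Define
$$\omega_j:=2^{10k}\gamma_jv_j\,\rho_j^{4k-|B|}\prod_{i\in B}\langle u_j,n_i\rangle,\qquad\Lambda(q):=\sum_{j\in A}\omega_jq(a_j).$$
The weights do not depend on $q$. By Eqs. (5) and (6), $|\omega_j|\ge1$. Also $\Omega:=\sum_{j\in A}|\omega_j|\le C^k$. Eq. (3) now reads
$$|\Lambda(q)|\le C^kk^{-m/4}[D].$$

It therefore suffices to find a test with
$$|\Lambda(q)|\ge c^k\delta^{m/6+1}.\tag{7}$$
Indeed, $k^{m/4}\delta^{m/6+1}=k^{-3/2}\tau^{m/6+1}$ and $m/6+1\le k$, so Eq. (7) implies $[D]\ge(c\tau)^k$. We establish Eq. (7) in the first and third cases below, and bound $[D]$ directly in the second.

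### C.2. First case: the points are far from low-dimensional

Put $\kappa=\delta/4$. Since $k$ is large, $\kappa\le1/54$. A *flat* will mean an affine subspace of $u_0^\perp$ of dimension at most $52$. Suppose that no flat is within distance $\kappa$ of all the $a_j$.

As long as the remaining points are not all within $\kappa^2$ of some flat, remove $54$ of them that span a simplex of maximum $53$-dimensional volume. Every height of such a simplex exceeds $\kappa^2$. To see this, note that the affine hull of a facet is a flat, so some remaining point is farther than $\kappa^2$ from it. By maximality, so is the opposite vertex.

The process stops after $t\le m/54$ rounds. The leftover points lie within $\kappa^2$ of a flat $\Pi$, which we take to be $\{0\}$ if no points are left. By assumption, some point $a_*$ is farther than $\kappa$ from $\Pi$, and it must be one of the removed points.

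For each removed simplex, extend its barycentric coordinates to $u_0^\perp$ by orthogonal projection onto its affine hull. These $54$ affine functions sum to $1$, and their gradients have length less than $\kappa^{-2}$. One of them is at least $1/54$ at $a_*$. After rescaling to unit gradient, it vanishes at $53$ vertices and is at least $\kappa^2/54\ge\kappa^3$ at $a_*$.

If the last vertex $a_j$ is not $a_*$, also take the function $\langle a-a_j,a_*-a_j\rangle/\|a_*-a_j\|$. It vanishes at $a_j$ and is at least $\kappa$ at $a_*$.

Let $q_0$ be the product of these at most $2t$ functions. It vanishes at every removed point except $a_*$, and $|q_0(a_*)|\ge\kappa^{4t}$. Each factor has unit gradient and a zero in the unit ball, so $|q_0|\le4^t\le\kappa^{-t}$ on that ball.

Let $\lambda$ be the affine function with unit gradient that vanishes on $\Pi$ and has $\lambda(a_*)=\operatorname{dist}(a_*,\Pi)>\kappa$. Then $|\lambda(0)|\le2$, and $|\lambda|\le\kappa^2$ at the leftover points. Let $K$ be the least integer with $\kappa^K\le\kappa^{5t}/(2\Omega)$. Since $\kappa\le k^{-3/2}$ and $k$ is large,
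$$2t+K\le7t+1+Ck/\log k\le2k.$$
So $q_0\lambda^K$ is a test, and
$$|\Lambda(q_0\lambda^K)|\ge\kappa^{4t+K}-\Omega\,\kappa^{2K-t}\ge\tfrac12\kappa^{4t+K}\ge\frac{\kappa^{9t+1}}{4\Omega}.$$
As $9t\le m/6$, this proves Eq. (7).

### C.3. Second case: low dimension and an uncrowded point

From now on, suppose some flat is within $\delta/4$ of all the $a_j$. Let $W$ be its direction space, and let $b_j$ be the orthogonal projection of $a_j$ onto $W$. Then $\|b_i-b_j\|\ge\delta/2$ for $i\ne j$.

Let $\alpha\in(0,1)$ be the universal constant chosen in Section C.4. Call $i\in A$ *crowded* if there is a radius $r_i\ge\delta/2$ with
$$\sum_{j\in A:\ \|b_j-b_i\|\le r_i}|v_j|\ \ge\ \frac{r_i}{\alpha\delta}.\tag{8}$$

Suppose some $i\in A$ is not crowded. By symmetry, assume $x_i$ divides $f$. Factor $f'=f'_Af'_B$ according to the partition. Eqs. (2), (5), (6) and Lemma 1(4) give
$$[D]\ge2^{-8k}\big[f'_A|_{u_i^\perp}\big].$$
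If $f'_A=1$, we are done.

Otherwise, list the variables of $f'_A$ with multiplicity as $j_1,\dots,j_N$, in increasing order of $\|b_j-b_i\|$. Here $N\le k$, and no $j_s$ equals $i$. Since Eq. (8) fails at radius $\|b_{j_s}-b_i\|$, this distance exceeds $\alpha\delta s$.

For a uniform unit vector $z\in W$ and a fixed unit vector $b\in W$, we have $\mathbb E\log|\langle b,z\rangle|\ge-C$, because $\dim W\le52$. Hence some unit vector $z\in W$ satisfies
$$\prod_{s=1}^N|\langle b_{j_s}-b_i,z\rangle|\ge N!\,(c\delta)^N.$$

Put $w=z-\langle a_i,z\rangle u_0$. Then $\|w\|\le\sqrt2$, and $\langle u_j,w\rangle=\rho_j\langle b_j-b_i,z\rangle$ for all $j\in A$. In particular, $w\in u_i^\perp$. By Lemma 1(3) and $N!\ge k^Ne^{-k}$,
$$\big[f'_A|_{u_i^\perp}\big]\ge\frac{\sqrt{N!}\,|f'_A(w)|}{\|w\|^N}\ge(N!)^{3/2}(c\delta)^N\ge e^{-3k/2}(c\tau)^N.$$
Since $N\le k$ and $\tau\le1$, this gives $[D]\ge(c\tau)^k$.

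### C.4. Third case: low dimension and all points crowded

By the Vitali covering lemma, there are disjoint closed balls in $W$ with centers $b_i$ and radii $r_i$, $i\in I$, whose threefold dilations cover all the $b_j$. Summing Eq. (8) over them gives $\sum_{i\in I}r_i\le\alpha\delta m$.

Let $t_1(a),\dots,t_M(a)$, with $M\le52$, be the coordinates of the projection of $a$ in an orthonormal basis of $W$. Let $\zeta=\nu\delta$, where $\nu\le1/32$ is a universal constant fixed below, independently of $\alpha$. For each $s$, let $Z_s$ be a maximal $\zeta$-separated subset of $\{t_s(a_j):j\in A\}\subset[-1,1]$. Then
$$|Z_s|\le\sum_{i\in I}\Big(\frac{6r_i}\zeta+1\Big)\le\frac{7\alpha m}\nu.$$

Choose $\alpha=\nu/(6\cdot7\cdot52\cdot53)$. The polynomial
$$Q(a):=\prod_{s=1}^M\prod_{z\in Z_s}\big(t_s(a)-z+\mathrm i\zeta\big)^{53}$$
then has at most $m/6$ affine factors. So it is a test, and $|Q(a_j)|\ge\zeta^{m/6}$ for all $j\in A$.

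Let $i\in A$ maximize $|\omega_iQ(a_i)|$. For each $s$, pick $z_s\in Z_s$ within $\zeta$ of $t_s(a_i)$, and define
$$\phi(a):=\prod_{s=1}^M\left(\frac{\zeta}{t_s(a)-z_s+\mathrm i\zeta}\right)^{53}.$$
The product $Q\phi$ is a test, since it arises from $Q$ by replacing some factors with the constant $\zeta$. Also $|\phi(a_i)|\ge c_2:=2^{-26\cdot53}$.

For $j\ne i$, put $\Delta_j=\max_s|t_s(a_j)-t_s(a_i)|$. In the maximum norm of these coordinates, the points $b_j$ are separated by at least $\delta/(2\sqrt{52})\ge\delta/16\ge2\zeta$. Every factor of $\phi$ has modulus at most $1$, so
$$|\phi(a_j)|\le(2\zeta/\Delta_j)^{53}.$$
By a volume comparison, for each integer $l\ge0$, at most $(5\cdot2^l)^{52}$ points have $2^l\le16\Delta_j/\delta<2^{l+1}$. Hence
$$\sum_{j\ne i}|\phi(a_j)|\le\sum_{l\ge0}(5\cdot2^l)^{52}\big(32\nu2^{-l}\big)^{53}=2\cdot5^{52}(32\nu)^{53}.$$
Fix $\nu$ so that this is at most $c_2/2$. By the choice of $i$,
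$$|\Lambda(Q\phi)|\ge\frac{c_2}2\,|\omega_iQ(a_i)|\ge\frac{c_2}2\,(\nu\delta)^{m/6}.$$
This gives Eq. (7) and completes the proof of Proposition 11. ■

### C.5. Proof of Theorem 8

If $\deg f>\deg f'$, then the top Hermite component of $f-f'$ has norm $[f]\ge1$, by Lemma 1(1) and 1(4).

If the degrees are equal, write $f=P\tilde f$ and $f'=P\tilde f'$, where $\tilde f,\tilde f'$ have no common variable and have degree $k'\in[1,k]$. Since $[P]\ge1$, Lemma 1 and Proposition 11 give
$$\|f-f'\|_{L^2}\ge[\tilde f-\tilde f']\ge\big(c\,(k'/k)^{3/2}\tau\big)^{k'}\ge e^{-3k/2}(c\tau)^k.$$
The last step uses $(k'/k)^{k'}\ge e^{-k}$ and $c\tau\le1$. ■

## Appendix D. Proofs of Lemma 12 and Theorem 4

**Proof of Lemma 12.** Take $c_1\le c_0$, and let $\|f-f'\|_{L^2}\le r$. As $r<1$, Section C.5 shows that $f$ and $f'$ have the same degree, which we may assume is positive. Let $V$ be the span of the vectors occurring in $f$, and let $x_j$ divide $f'$.

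First we show that $u_j$ is close to $V$. If $u_j\notin V$, let $w$ be the unit vector along its component orthogonal to $V$. Apply Lemma 10 with $l=2$, $A=\emptyset$ and $w_1=w_2=w$. The variables of $f$ contribute zero, and all other nonzero terms have $v_i\le-1$, so there is no cancellation. For small $c_1$,
$$\operatorname{dist}(u_j,V)^2\le C^kr\le\epsilon/16.$$

Next, Eq. (2) with the roles of $f$ and $f'$ exchanged gives $\prod_id_{ij}^{\beta_i}\le r$. So $d_{ij}\le r^{1/k}$ for some $x_i$ dividing $f$. Thus $u_j$ is within $\sqrt2\,r^{1/k}$ of $u_i$ or $-u_i$.

Now consider all variables that divide some such $f'$. The projections of their vectors onto $V$ lie in at most $2k$ balls of radius $\sqrt2\,r^{1/k}$. They are separated by at least $\sqrt{2\epsilon}-\sqrt\epsilon/2\ge\sqrt\epsilon/2$. Since $\dim V\le k$, there are at most $2k(1+6r^{1/k}/\sqrt\epsilon)^k$ such variables. Raising this number to the power $k$ bounds the number of monomials. ■

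**Proof of Theorem 4.** Fix $f'\ne f$, and put $D=f-f'$. Given the features $x^{(1)},\dots,x^{(n)}$, the probability that $f'$ fits the data at least as well as $f$ is at most $\exp\big(-\sum_iD(x^{(i)})^2/(8\sigma^2)\big)$, by the Gaussian tail bound.

Gaussian hypercontractivity gives $\mathbb ED^4\le9^k(\mathbb ED^2)^2$ for polynomials of degree at most $k$ (O'Donnell, 2014). By the Paley–Zygmund inequality, $|D|\ge\|D\|_{L^2}/2$ with probability at least $\frac9{16}9^{-k}$. Since $1-e^{-a}\ge\frac12\min\{1,a\}$, averaging over the features gives
$$\mathbb P(f'\text{ fits at least as well as }f)\le\exp\left(-\frac{n}{128\cdot9^k}\min\Big\{1,\frac{\|D\|_{L^2}^2}{\sigma^2}\Big\}\right).\tag{9}$$

Put $r_1=c_1^k\epsilon$. There are at most $(p+1)^k$ monomials in $\mathcal M_k$. So those with $\|D\|_{L^2}\ge\min\{\sigma,r_1\}$ contribute at most $1/6$ to the failure probability once $n\ge C^k(1+\sigma^2/\epsilon^2)\log p$.

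For the others, let $r_0=(c\min\{1,k^{3/2}\sqrt\epsilon\})^k$ be the bound of Theorem 8, with $c\le1$. Divide them into shells $2^{s-1}r_0\le\|D\|_{L^2}<2^sr_0$ for $s\ge1$. Apply Lemma 12 with $r=\min\{2^sr_0,r_1\}$. Since $r^{1/k}/\sqrt\epsilon\le2^sk^{3/2}$, shell $s$ contains at most $\exp(Ck^3s)$ monomials. By Eq. (9), all the shells together contribute at most
$$\sum_{s\ge1}\exp\left(Ck^3s-\frac{4^{s-1}\,n\,r_0^2}{128\cdot9^k\sigma^2}\right).$$
This is at most $1/6$ once $n\ge C^k\sigma^2/r_0^2$. Finally, $r_0^{-2}\le C^k\big(1+(k^3\epsilon)^{-k}\big)$, so the sample size in Theorem 4 meets both requirements. ■
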